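\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\mathrm{sgn}}
\setcitestyle{square}

\begin{document}
\begin{frontmatter}

\title{Bounding small deviations of a sum of bounded independent random variables by $k$ moments of its terms: A Berry--Esseen theorem of order $1/k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that each of $n$ independent random variables lies in a known interval of length $2K$ and that its first $k\ge2$ moments are known. We prove that these data determine the law of the sum to within $(\pi+o(1))K/k$ in Wasserstein distance as $k\to\infty$, uniformly in $n$ and in the laws of the terms. The constant $\pi$ is optimal already for one variable, so the uncertainty of the moment problem does not accumulate under independent summation. The distribution function of the sum is determined to within a constant times its concentration function at scale $K/k$. Up to constants, the case $k=2$ is the Berry--Esseen theorem for bounded terms, and the case $n=1$ is the classical moment bound. We also prove a coupling version for random vectors of fixed dimension. Examples show that boundedness cannot be replaced by sub-Gaussian tails, and that the moments of the terms cannot be replaced by those of the sum.
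\end{abstract}

\begin{keyword}
moment problem \sep sum of independent random variables \sep small deviation \sep Berry--Esseen theorem \sep Wasserstein distance \sep robust optimization
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $X=\sum_{i=1}^nX_i$ be a sum of independent random variables, with variance $D$. We ask how well finitely many moments of the terms determine
\begin{equation}\label{problem}
\Prob\left[X\ge \E X+\delta\right]
\end{equation}
when $\delta$ has to be resolved on the scale of a single term, which may be far smaller than $\sqrt D$. Exponential inequalities say very little at this scale. Two general tools do apply: the moment approach \cite{BP,HZZ} and the Berry--Esseen theorem \cite{Sh}.

Guo, He, Ling and Liu \cite{GHLL} used the first tool for small $D$ and the second for large $D$. With four moments they raised the constant in Feige's inequality \cite{Fe} to $0.1798$. They proposed the combination as a general method and suggested adding higher moments. Feige's conjectured constant $1/e$ has since been established \cite{Fu,NW}, and so has Samuels' conjecture \cite{Li}, by arguments tailored to the first moment. These results leave open what higher moments can achieve. Since inequalities such as Feige's must hold for every $n$, the answer has to be uniform in $n$.

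Let $Y=\sum_{i=1}^nY_i$ be a second sum of independent random variables. We call $X$ and $Y$ \emph{$k$-matched with bound $K$} if, for every $i$, the variables $X_i$ and $Y_i$ lie in a common interval of length $2K$ and
\[
\E X_i^j=\E Y_i^j,\qquad j=1,\dots,k.
\]
The laws and the intervals may depend on $i$. Write $F_X$ for the distribution function of $X$, and put
\[
W(X,Y)=\int_\R|F_X-F_Y|\,dx,\qquad Q(X,a)=\sup_x\Prob[x\le X\le x+a].
\]
The Wasserstein distance $W(X,Y)$ is also the supremum of $\E\varphi(X)-\E\varphi(Y)$ over $1$-Lipschitz functions $\varphi$. The sums are not normalized.

Two cases are classical. For $n=1$, the Chebyshev--Markov--Stieltjes inequalities \cite{KN} control $F_X-F_Y$; see \cite{Zi,MSV} for recent one-variable results. Jackson's theorem gives $W=O(K/k)$ by duality \cite{KV}, and the asymptotically sharp constant $\pi$ follows in the same way from a theorem of Nikolskii \cite{Ni}. For $k=2$ and any $n$, the $L^1$ form of the Berry--Esseen theorem \cite{Go} gives $W\le4K$. Between these cases, replacing the terms one at a time in the manner of Lindeberg gives $W=O(K/k)$ only when $k$ exceeds a multiple of $\log n$. We know of no earlier bound for general bounded terms that tends to zero as $k\to\infty$ uniformly in $n$.

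Our main contribution, Theorem \ref{main}, is that for all $n\ge1$ and $k\ge2$, any two $k$-matched sums with bound $K$ satisfy
\begin{equation}\label{intro}
W(X,Y)\le\left(\pi+C\Big(\frac{\log k}{k}\Big)^{2/3}\right)\frac Kk,
\qquad
\sup_x|F_X(x)-F_Y(x)|\le C\,Q\Big(X,\frac Kk\Big),
\end{equation}
where $C$ is an absolute constant. Table \ref{tab} compares the first bound with the earlier ones. If $X$ has a density of size $O(D^{-1/2})$, the second bound is $O(K/(k\sqrt D))$. This is the \emph{product} of the moment rate $1/k$ and the Berry--Esseen rate $K/\sqrt D$.

\begin{table}[h]
\caption{Bounds on $W(X,Y)$ for $k$-matched sums with bound $K$, where $k\ge2$.}\label{tab}
\centering
\begin{tabular}{lll}
\hline
Method & Bound & Restriction\\
\hline
Moment bound for each term \cite{KV,Ni} & $O(nK/k)$ & none\\
Berry--Esseen theorem in $L^1$ \cite{Go} & $4K$ & none\\
Lindeberg replacement & $O(K/k)$ & $k\ge C\log n$\\
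Theorem \ref{main} & $(\pi+o(1))K/k$ & none\\
\hline
\end{tabular}
\end{table}

The closest results that we know concern special laws. Daskalakis and Papadimitriou \cite{DP} proved a moment matching theorem, uniform in $n$, for sums of Bernoulli variables. Diakonikolas, Kane and Stewart \cite{DKS} treated bounded integer-valued terms by Fourier methods. Both works use a lattice that is fixed in advance. For identically distributed terms, Mattner \cite{Ma} bounded the error of the normal approximation by $n^{-1/2}$ times a distance between one term and the normal law, which is also a bound of product form.

The difficulty in \eqref{intro} is that the terms may be very close to some lattice. The sum may then keep or lose its lattice structure, depending on rare events of probability about $1/n$ per term. We must show that a fixed number of moments decides this for every $n$. The proof has three steps.
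\begin{itemize}
\item Polynomial approximation shows that two laws on $[-1,1]$ with $k$ common moments have close characteristic functions $f$ and $g$, up to frequency almost $k$. In Section 2 we turn this into a \emph{relative} bound, $|f-g|\le\eta(1-|f|)$ with $\eta$ small. This is the main new step.
\item The errors of all the terms then add up to $O(\eta\Psi)$, where $\Psi=\sum_i(1-|f_i|)$. Independence damps them by $e^{-\Psi/2}$, so $n$ disappears.
\item Classical smoothing inequalities return us to distribution functions. The last two steps are in Section 3, which also treats random vectors.
\end{itemize}
Section 4 applies the results to \eqref{problem} and shows that they are sharp.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute, except in statements about $\R^d$, where they depend on $d$ only. Scaling, and translating $X_i$ and $Y_i$ together, preserve equality of moments. In proofs we therefore take $K=1$ and assume that all terms lie in $[-1,1]$.

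\section{A relative error bound for the moment problem}

Fix $k\ge12$, $0<\alpha\le1$ and $T\ge1$, and assume that
\begin{equation}\label{eta}
\eta:=k^6\exp(T\sinh\alpha-\alpha k)\le\frac1{10}.
\end{equation}
This implies $T<k$ and $\alpha k\ge8$. For an entire function $u$, let $\|u\|$ be the maximum of $|u|$ on the filled ellipse $\{\cos(s+\ii\tau):s\in\R,\ |\tau|\le\alpha\}$. Every point $w$ of this set satisfies $|\mathrm{Im}\,w|\le\sinh\alpha$ and $|w|\le\cosh1<1.55$.

\begin{theorem}\label{rel}
Assume \eqref{eta}. Let $\mu$ and $\nu$ be probability measures on $[-1,1]$ with the same first $k$ moments, and let $f$ be the characteristic function of $\mu$. Then for every entire $u$ and every $t\in[1,T]$,
\[
\left|\int u\,d(\mu-\nu)\right|\le\eta\,e^{-T\sinh\alpha}\,\|u\|\,\big(1-|f(t)|\big).
\]
\end{theorem}

\noindent{\bf Proof.}
Let $\Lambda\le2$ be the supremum of $|\int u\,d(\mu-\nu)|$ over entire $u$ with $\|u\|\le1$. We bound $\Lambda$ in terms of itself. Put $\gamma=k^5e^{-\alpha k}$, so that $\eta=k\gamma e^{T\sinh\alpha}$.

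(Polynomial approximation): Let $\|u\|\le1$, and expand $u=\sum_ja_jP_j$ in the Chebyshev polynomials $P_j(\cos s)=\cos js$. Bernstein's estimate gives $|a_j|\le2e^{-\alpha j}$ \cite[Theorem 8.1]{Tr}. Put $R=\sum_{j>k}a_jP_j$. Since the moments agree,
\[
\int u\,d(\mu-\nu)=\int R\,d(\mu-\nu).
\]
For $j\ge1$, each of $|P_j|$, $|P_j'|$ and $|P_j''|$ is at most $j^4$ on $[-1,1]$. Also $(k+l)^4\le k^4e^{4l/k}\le k^4e^{\alpha l/2}$. Hence, on $[-1,1]$,
\begin{equation}\label{R}
\max\{|R|,|R'|,|R''|\}\le2k^4e^{-\alpha k}\sum_{l\ge1}e^{-\alpha l/2}\le\frac4\alpha k^4e^{-\alpha k}\le\gamma.
\end{equation}

(Interpolation on a lattice): Choose $\phi$ with $f(t)=|f(t)|e^{\ii\phi}$, and let $s(x)=\sin((tx-\phi)/2)$. Then
\begin{equation}\label{s}
\int s^2\,d\mu=\tfrac12\big(1-|f(t)|\big).
\end{equation}
The zeros of $s$ form a lattice $Z$ with spacing $2\pi/t$. For $z\in Z$ define the Fej\'er kernel
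\[
A_z(x)=\frac{4s(x)^2}{t^2(x-z)^2}=\frac1t\int_{-t}^t\Big(1-\frac{|\tau|}t\Big)e^{\ii\tau(x-z)}\,d\tau .
\]
These functions are entire and satisfy $\|A_z\|\le e^{T\sinh\alpha}$. On $\R$ they are nonnegative and sum to $1$.

Let $Z_0$ be the set of points of $Z$ within distance $\pi/t$ of $[-1,1]$. Then $|Z_0|\le t/\pi+2\le k$. For $x\in[-1,1]$,
\begin{equation}\label{far}
\sum_{z\in Z\setminus Z_0}A_z(x)\le\frac{8s(x)^2}{\pi^2}\sum_{j\ge0}\frac1{(2j+1)^2}=s(x)^2.
\end{equation}
For $z\in Z_0$, let $\bar z$ be the point of $[-1,1]$ nearest to $z$, and let $\ell_z(x)=R(\bar z)+R'(\bar z)(x-\bar z)$. For $x\in[-1,1]$ we have $|x-\bar z|\le|x-z|$, so \eqref{R} gives $|R(x)-\ell_z(x)|\le\gamma(x-z)^2/2$. Define the entire function $v=\sum_{z\in Z_0}A_z\ell_z$. By \eqref{far} and $t\ge1$,
\begin{equation}\label{Rv}
|R-v|\le\gamma s^2+\frac{2|Z_0|}{t^2}\gamma s^2\le6\gamma s^2\qquad\text{on }[-1,1].
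\end{equation}
Moreover $\|\ell_z\|\le4\gamma$, and so $\|v\|\le4k\gamma e^{T\sinh\alpha}=4\eta$.

(Absorption): By \eqref{Rv} and the definition of $\Lambda$,
\[
\left|\int u\,d(\mu-\nu)\right|\le4\eta\Lambda+6\gamma\int s^2\,d(\mu+\nu).
\]
Since $s^2=(1-\cos(tx-\phi))/2$, we also have $\int s^2d\nu\le\int s^2d\mu+\Lambda e^{T\sinh\alpha}/2$. Take the supremum over $u$, and use \eqref{s} and $3\gamma e^{T\sinh\alpha}\le\eta$. The result is
\[
\Lambda\le5\eta\Lambda+6\gamma\big(1-|f(t)|\big).
\]
As $5\eta\le1/2$, we get $\Lambda\le12\gamma(1-|f(t)|)$. Finally, $12\gamma\le k\gamma=\eta e^{-T\sinh\alpha}$.
\qed

\section{A common extension of the moment bound and the Berry--Esseen theorem}

\subsection{Adding up the errors}

Let $f_i$ and $g_i$ be the characteristic functions of $X_i-\E X_i$ and $Y_i-\E Y_i$. Put
\[
\psi_i=1-|f_i|,\qquad\Psi=\sum_{i=1}^n\psi_i,\qquad\Delta=\prod_{i=1}^nf_i-\prod_{i=1}^ng_i .
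\]
We use the same notation for random vectors in the unit ball of $\R^d$. Let $X_i'$ be an independent copy of $X_i$. Since $1-\cos y\ge y^2/3$ for $|y|\le2$,
\begin{equation}\label{low}
2\psi_i(t)\ge1-|f_i(t)|^2=\E\big[1-\cos\langle t,X_i-X_i'\rangle\big]\ge\tfrac23\mathrm{Var}\langle t,X_i\rangle,\qquad|t|\le1.
\end{equation}

\begin{prop}\label{cf}
Assume \eqref{eta}, and let $X$ and $Y$ be real $k$-matched sums with terms in $[-1,1]$. For $0<|t|\le T$,
\[
\frac{|\Delta(t)|}{|t|}\le C\eta\,e^{-\Psi(t)/4},\qquad
\frac{|\Delta(t)|}{t^2}+\frac{|\Delta'(t)|}{|t|}\le C\eta\sqrt D\,e^{-\Psi(t)/4}.
\]
\end{prop}

\noindent{\bf Proof.}
Let $m_i$ and $\sigma_i^2$ be the common mean and variance of $X_i$ and $Y_i$, and put $r_i=f_i-g_i$. Apply Theorem \ref{rel} to $u(x)=(x-m_i)^je^{\ii t(x-m_i)}$. This gives
\[
|r_i^{(j)}(t)|\le2.55^j\,\eta\,\psi_i(t_0)\qquad\text{for }|t|\le T,\ 1\le t_0\le T.
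\]
For $|t|\ge1$ we take $t_0=|t|$ and $j=0,1$. For $|t|\le1$ we take $t_0=1$ and $j=3$. Since $\psi_i(1)\le\sigma_i^2/2$, we get $|r_i'''|\le9\eta\sigma_i^2$ on $[-1,1]$. Now $r_i(0)=r_i'(0)=r_i''(0)=0$, and $\sigma_i^2t^2\le3\psi_i(t)$ there by \eqref{low}. So in both ranges
\begin{equation}\label{ri}
|r_i(t)|\le5\eta\min\{1,|t|\}\,\psi_i(t),\qquad|r_i'(t)|\le14\eta\,\psi_i(t).
\end{equation}

In particular $\psi_i/2\le1-|g_i|\le3\psi_i/2$, so both $|f_i|$ and $|g_i|$ are at most $e^{-\psi_i/2}$. Consider a product that contains one of $f_i,g_i$ for all but at most two indices $i$. Because $\psi_i\le1$, its modulus is at most $e^{1-\Psi/2}$.

Next, $f_i'(t)=\ii\,\E[(X_i-m_i)(e^{\ii t(X_i-m_i)}-f_i(t))]$. The Cauchy--Schwarz inequality gives $|f_i'|\le\sigma_i(1-|f_i|^2)^{1/2}$, and likewise for $g_i$. Hence
\[
\sum_i\max\{|f_i'|,|g_i'|\}\le\sum_i\sigma_i\sqrt{3\psi_i}\le\sqrt{3D\Psi}.
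\]
Insert these bounds and \eqref{ri} into the identity $\Delta=\sum_ir_i\prod_{j<i}g_j\prod_{j>i}f_j$ and into its derivative. We obtain
\[
|\Delta|\le C\eta|t|\Psi e^{-\Psi/2},\qquad
|\Delta'|\le C\eta\big(\Psi+|t|\Psi\sqrt{D\Psi}\big)e^{-\Psi/2}.
\]
Finally $\Psi\le Dt^2/2$, so $\Psi\le|t|\sqrt{D\Psi}$. The remaining powers of $\Psi$ are absorbed by a factor $e^{-\Psi/4}$.
\qed

\medskip
The function $\Psi$ can be small far from the origin, but only on narrow sets. The subadditivity argument below is standard in the study of concentration functions; see Hal\'asz \cite{Ha}.

\begin{prop}\label{width}
Let the $X_i$ be independent random vectors in the unit ball of $\R^d$, and let $\Sigma$ be the covariance matrix of their sum. For every compact set $U\subset\R^d$ of diameter at most $1$,
\[
\int_Ue^{-\Psi(t)/4}\,dt\le C\det(I+\Sigma)^{-1/2}.
\]
In particular, $\int_{-T}^Te^{-\Psi/4}\,dt\le CT/(1+\sqrt D)$ when $d=1$ and $T\ge1$.
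\end{prop}

\noindent{\bf Proof.}
Put
\[
\Psi_0(t)=\sum_i\big(1-|f_i(t)|^2\big)=2\sum_i\E\sin^2\frac{\langle t,X_i-X_i'\rangle}2.
\]
Let $t_0$ minimize $\Psi_0$ on $U$. For $t\in U$ put $y=t-t_0$. Minkowski's inequality and $|\sin(a-b)|\le|\sin a|+|\sin b|$ give
\[
\sqrt{\Psi_0(y)}\le\sqrt{\Psi_0(t)}+\sqrt{\Psi_0(t_0)}\le2\sqrt{\Psi_0(t)}.
\]
Since $|y|\le1$, \eqref{low} yields
\[
\Psi(t)\ge\frac{\Psi_0(y)}8\ge\frac{y^T\Sigma y}{12}\ge\frac{y^T(I+\Sigma)y-1}{12}.
\]
The claim follows by comparison with a Gaussian integral.
\qed

\subsection{Returning to distribution functions}

We need two classical extremal approximations of the sign function. They are stated here after a change of scale. The second also underlies the smoothing inequality of Prawitz \cite{Pr}.

\begin{prop}[{\cite[Section 2]{Va}}]\label{vaaler}
Let $T>0$ and $V(x)=\sin^2(Tx/2)/(Tx/2)^2$.
\begin{itemize}
\item The function $H_1(x)=\frac1T\int_0^T\cot\big(\frac{\pi t}{2T}\big)\sin(tx)\,dt$ satisfies $\int_\R|\sgn-H_1|=\pi/T$.
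\item Let $J(s)=\pi s(1-s)\cot(\pi s)+s$, which maps $(0,1)$ into $[0,1]$. The function $H_2(x)=\frac2\pi\int_0^TJ(t/T)\frac{\sin(tx)}t\,dt$ satisfies $|\sgn-H_2|\le V$ on $\R$.
\end{itemize}
\end{prop}

Put $B_\pm=(1+H_2\pm V)/2$. Note that $V(x)=\frac1T\int_{-T}^T(1-|t|/T)e^{\ii tx}dt$, that $\int V=2\pi/T$, and that $H_2$ is odd. It follows that
\begin{equation}\label{B}
B_-\le\mathbf 1_{(0,\infty)}\le\mathbf 1_{[0,\infty)}\le B_+,\qquad B_+-B_-=V,\qquad\int_\R|B_\pm-\mathbf 1_{[0,\infty)}|=\frac\pi T .
\end{equation}
When $\E X=\E Y$, the integral formulas for $H_2$ and $V$ also give, for every $x$,
\begin{equation}\label{Bdiff}
|\E B_\pm(x-X)-\E B_\pm(x-Y)|\le\int_{-T}^T\frac{|\Delta(t)|}{|t|}\,dt .
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $n\ge1$ and $k\ge2$, and put $c_k=\pi+C((\log k)/k)^{2/3}$. If $X$ and $Y$ are $k$-matched sums with bound $K$, then
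\begin{itemize}
\item[(a)] $W(X,Y)\le c_kK/k$;
\item[(b)] $\sup_x|F_X(x)-F_Y(x)|\le C\,Q(X,K/k)$;
\item[(c)] if $X$ has a density bounded by $M$, then $\sup_x|F_X(x)-F_Y(x)|\le c_kMK/k$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.}
We may assume $K=1$ and $D>0$. Subtract the common mean from both sums. Chebyshev's inequality gives $\Prob[|X|\le2\sqrt D]\ge3/4$. Therefore
\begin{equation}\label{Q}
\frac1{1+\sqrt D}\le Ck\,Q(X,1/k),\qquad\text{and in case (c)}\qquad\frac1{\sqrt D}\le CM.
\end{equation}

(Bounded $k$): The Lyapunov ratio $D^{-3/2}\sum_i\E|X_i-\E X_i|^3$ is at most $2/\sqrt D$, and the same holds for $Y$. The distribution function of a normalized sum differs from the normal one by at most this ratio in $L^1$ \cite{Go}, and by at most $0.56$ times this ratio uniformly \cite{Sh}. Thus $W(X,Y)\le4$ and $\sup|F_X-F_Y|\le\min\{1,2.24/\sqrt D\}$. Together with \eqref{Q}, this proves the theorem for $k$ below any fixed bound.

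(Choice of parameters): From now on $k$ is large. Set
\[
\alpha=\Big(\frac{45\log k}k\Big)^{1/3}\le1,\qquad T=\frac k{\cosh\alpha}\ge\frac k2 .
\]
Since $\alpha-\tanh\alpha\ge\alpha^3/5$ on $[0,1]$, we have $\eta=k^6e^{-k(\alpha-\tanh\alpha)}\le k^{-3}$. So \eqref{eta} holds. Also $\pi/T\le(\pi+C\alpha^2)/k$.

(Part (a)): Put $\rho=\sgn-H_1$. For almost every $x$,
\[
F_X(x)-F_Y(x)=\tfrac12\big(\E\rho(x-X)-\E\rho(x-Y)\big)+b(x),
\]
where $b(x)=\frac12(\E H_1(x-X)-\E H_1(x-Y))$. By Proposition \ref{vaaler}, the first term has $L^1$ norm at most $\pi/T$. The second term is
\[
b(x)=\frac1{2\pi\ii}\int_{-T}^Te^{\ii tx}h(t)\,dt,\qquad h(t)=m(t)\Delta(-t),\qquad m(t)=\frac\pi{2T}\cot\frac{\pi t}{2T}.
\]
Extend $h$ by zero outside $[-T,T]$. It is a Lipschitz function, because $\Delta$ is smooth, $\Delta(0)=0$ and $m(\pm T)=0$. On $[-T,T]$ we have $|m(t)|\le1/|t|$ and $|m'(t)|\le\pi^2/(4t^2)$. Propositions \ref{cf} and \ref{width} now give
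\[
\|h\|_2^2\le\frac{C\eta^2T}{1+\sqrt D},\qquad\|h'\|_2^2\le\frac{C\eta^2DT}{1+\sqrt D}.
\]
By the Cauchy--Schwarz inequality, $\|b\|_1^2\le\pi(a\|b\|_2^2+a^{-1}\|xb\|_2^2)$ for every $a>0$. Optimizing $a$ and applying Plancherel's identity gives the Carlson--Beurling inequality $\|b\|_1^2\le\|h\|_2\|h'\|_2$. Hence $\|b\|_1\le C\eta\sqrt T$, and
\[
W(X,Y)\le\frac\pi T+Ck^{-5/2}.
\]
This proves (a).

(Parts (b) and (c)): By Propositions \ref{cf} and \ref{width}, the right side of \eqref{Bdiff} is at most $e_0=Ck^{-2}/(1+\sqrt D)$. By \eqref{B}, $F_Y(x)$ lies between $\E B_-(x-Y)$ and $\E B_+(x-Y)$. Hence
\begin{equation}\label{local}
|F_X(x)-F_Y(x)|\le\max_\pm\E\big|(B_\pm-\mathbf 1_{[0,\infty)})(x-X)\big|+e_0 .
\end{equation}
Each expectation is at most $\E V(x-X)$, and $V(y)\le\min\{1,16/(ky)^2\}$. Splitting the line into intervals of length $1/k$ gives $\E V(x-X)\le CQ(X,1/k)$. By \eqref{Q}, also $e_0\le CQ(X,1/k)$. This proves (b).

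In case (c), each expectation in \eqref{local} is at most $\pi M/T$ by \eqref{B}, and $e_0\le CM/k^2$ by \eqref{Q}. This proves (c).
\qed

\subsection{Coupling of random vectors}

Two sums of independent random vectors in $\R^d$ are called $k$-matched with bound $K$ if each pair $X_i,Y_i$ lies in a common Euclidean ball of radius $K$ and has the same mixed moments of total degree at most $k$.

\begin{theorem}\label{vec}
Let $X$ and $Y$ be $k$-matched sums in $\R^d$ with bound $K$, where $k\ge2$. For each $0<\varepsilon\le K$ there is a coupling of $X$ and $Y$ such that
\[
\Prob[\,|X-Y|>\varepsilon\,]\le Ce^{-ck\varepsilon/K}.
\]
The constants $C,c>0$ depend only on $d$.
\end{theorem}

\noindent{\bf Proof.}
Reduce to terms in the unit ball, and subtract the common mean from both sums. By enlarging $C$, we may assume that $k\varepsilon\ge32d$ and that $k$ is large. Take $\alpha=1$ and $T=k/2$. Then $\eta\le e^{-k/4}$ in \eqref{eta}. Applying Proposition \ref{cf} to the projections in the direction of $t$, we get
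\begin{equation}\label{vecD}
|\Delta(t)|\le Cke^{-k/4}e^{-\Psi(t)/4},\qquad t\in\R^d,\ |t|\le T.
\end{equation}

(Smoothing): Let $m\ge4$ be the largest even integer with $8md\le k\varepsilon$. Let $U_1,\dots,U_d$ be independent, with density proportional to $(\sin y/y)^m$. Their characteristic function vanishes outside $[-m,m]$. The normalizing integral is at least $2(\sin1)^m$, and $1/(2\sin1)<0.6$. So
\[
\Prob[|U_j|>2]\le0.6^m,\qquad\E U_j^2\le4+8\cdot0.6^m\le6 .
\]
Put $\xi=(2m\sqrt d/k)(U_1,\dots,U_d)$, independent of the sums. Its characteristic function vanishes for $|t|>T$. Its covariance matrix is at most $I$, and $\Prob[|\xi|>\varepsilon/2]\le d\cdot0.6^m$.

(Total variation): Let $p$ and $q$ be the densities of $X+\xi$ and $Y+\xi$, and let $\Sigma$ be the common covariance matrix of $X$ and $Y$. Cover the ball $|t|\le T$ by $Ck^d$ compact sets of diameter at most $1$. Plancherel's identity, \eqref{vecD} and Proposition \ref{width} give
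\[
\|p-q\|_2^2\le Ck^{d+2}e^{-k/2}\det(I+\Sigma)^{-1/2}.
\]
The ellipsoid $\{x:x^T(I+\Sigma)^{-1}x\le e^{k/(2d)}\}$ has volume $Ce^{k/4}\det(I+\Sigma)^{1/2}$. By Markov's inequality, each of $p$ and $q$ has mass at most $de^{-k/(2d)}$ outside it. Inside it we use the Cauchy--Schwarz inequality. The determinants cancel, and
\[
\|p-q\|_1\le Ck^{1+d/2}e^{-k/8}+2de^{-k/(2d)}\le Ce^{-ck}.
\]

Now couple $(X,\xi)$ with $(Y,\xi')$, where $\xi'$ is a copy of $\xi$ independent of $Y$, so that $X+\xi=Y+\xi'$ outside an event of probability $\|p-q\|_1/2$. Then
\[
\Prob[|X-Y|>\varepsilon]\le Ce^{-ck}+2d\cdot0.6^m.
\]
Since $\varepsilon\le1$ and $m\ge k\varepsilon/(8d)-2$, the theorem follows.
\qed

\section{Examples: small deviation bounds and their sharpness}

\subsection{Using one feasible family of laws}

Prescribe, for each $i$, an interval of length $2K$ and $k\ge2$ moments that are feasible on it. Let $\mathbf{opt}(\delta)$ be the supremum of \eqref{problem} over all independent terms with these data. This is a nonconvex problem in $n$ unknown laws. The next result says that for large $k$ any feasible point nearly solves it, whatever $n$ is.

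\begin{theorem}\label{robust}
Let $G$ be the sum of any one independent family with the prescribed data. For all $\delta\in\R$ and $0<\varepsilon\le K$,
\[
\Prob[G\ge\E G+\delta]\le\mathbf{opt}(\delta)\le\Prob[G\ge\E G+\delta-\varepsilon]+Ce^{-ck\varepsilon/K}.
\]
Moreover, $|\E\varphi(X)-\E\varphi(G)|\le c_kK/k$ for every feasible sum $X$ and every $1$-Lipschitz function $\varphi$.
\end{theorem}

\noindent{\bf Proof.}
The first inequality holds because $G$ is feasible. Every feasible $X$ is $k$-matched with $G$. So the second inequality follows from Theorem \ref{vec} with $d=1$, and the last claim follows from Theorem \ref{main}(a).
\qed

\medskip
When $k=2m-1$, the terms of $G$ can be taken to be the Gaussian quadrature rules of the moment data, each with at most $m$ atoms \cite{KN}. For instance, suppose that $n$ independent bounded demands are pooled. Then $m$ scenarios per demand reproduce the expected shortage $\E(X-x)_+$ at every stock level $x$ to within $(\pi/2+o(1))K/m$, uniformly in $n$.

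\subsection{Using the same moments for every term}

When all terms have the same data and $k$ is fixed, the uncertainty has an exact limit. The following statement is a form of Esseen's lattice expansion \cite{Es} that is uniform over the moment class. As in the Chebyshev--Markov--Stieltjes inequalities, the uncertainty is given by the largest possible atom, here to first order.

\begin{theorem}\label{lattice}
Fix $k\ge3$. Let $\mathcal M\neq\emptyset$ be the set of laws on $[-K,K]$ with prescribed first $k$ moments and with variance $\sigma^2>0$. Let $a_*$ be the supremum of the spacings of lattices that support a member of $\mathcal M$, with $a_*=0$ if there is no such lattice. Then
\[
\lim_{n\to\infty}\sqrt{2\pi n\sigma^2}\ \sup\big(\Prob[X\le x]-\Prob[Y<x]\big)=a_*.
\]
The supremum is over all $x$ and all sums $X,Y$ of $n$ independent terms with laws in $\mathcal M$.
\end{theorem}

\noindent{\bf Proof.}
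With $K=1$ we have $a_*\le2$. Fix $T\ge1$ with $Ta_*<2\pi$. No characteristic function of a law in $\mathcal M$ has modulus one at a point of $[1,T]$. By weak compactness of $\mathcal M$, all these moduli are at most some $\rho<1$ on $[1,T]$.

For $|t|\le1$, Taylor's formula gives $|f_i-g_i|\le t^4/12$, and \eqref{low} gives $|f_i|,|g_i|\le e^{-\sigma^2t^2/3}$. So the right side of \eqref{Bdiff} is $O(1/n)$, uniformly in the laws. By \eqref{B},
\[
\Prob[X\le x]-\Prob[Y<x]\le\E V(x-X)+O(1/n)\le\frac1T\int_{-T}^T\prod_i|f_i(t)|\,dt+O(1/n).
\]
Near zero, $|f_i(t)|=\exp(-\sigma^2t^2/2+O(|t|^3))$ uniformly over $\mathcal M$. By dominated convergence, the integral is $(1+o(1))\sqrt{2\pi/(n\sigma^2)}$. The upper limit in the theorem is therefore at most $2\pi/T$, which can be taken arbitrarily close to $a_*$.

Conversely, suppose that a law in $\mathcal M$ lives on a lattice with spacing $a$. Give this law to all terms of both sums. By the local limit theorem, $X$ has an atom of mass at least $(a-o(1))/\sqrt{2\pi n\sigma^2}$.
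\qed

\subsection{Sharpness}

\begin{theorem}\label{sharp}
Let $k\ge2$ and $K=1$.
\begin{itemize}
\item[(i)] For every $n$ there are $k$-matched sums of $n$ nonconstant terms with $W(X,Y)\ge2/(k+1)$ and $\sup|F_X-F_Y|\ge Q(X,1/k)/2$.
\item[(ii)] For $n=1$ there is a $k$-matched pair with $W(X,Y)\ge(\pi-Ck^{-1/2})/k$. There is another in which $X$ has a density with maximum $M$ and $\sup|F_X-F_Y|\ge\pi M/(k+4)$.
\item[(iii)] There are two sums of independent terms, each term lying in an interval of length $2$, such that the first $k$ moments of the sums agree and $W(X,Y)\ge1$.
\item[(iv)] There are two laws with the same first $k$ moments, both satisfying $\E\exp(X_1^2)\le3$, whose sums of $n$ independent copies satisfy $\liminf_{n\to\infty}W(X,Y)\ge1/4$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof.}
Let $L_0$ and $L_1$ have the binomial law with parameters $k+1$ and $1/2$, conditioned to be even and odd respectively. They have the same first $k$ moments, because $\sum_j(-1)^j\binom{k+1}jP(j)=0$ for every polynomial $P$ of degree at most $k$.

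(i) Give $Y_1$ the law of $2L_1/(k+1)-1$, and give all other terms of both sums the law of $2L_0/(k+1)-1$. The two sums live on lattices with spacing $4/(k+1)$, at distance $2/(k+1)$ from each other. This proves the first bound. At the largest atom of $X$, the function $F_X-F_Y$ jumps by $Q(X,1/k)$. This proves the second.

(ii) Let $r\ge2$ be even and let $N>k+r$. Let the angle $\Theta$ have density proportional to $\sin^r\theta$ on the circle. Let $\Theta_\phi$ take the $N$ values $\phi+2\pi j/N$, with probabilities proportional to $\sin^r(\phi+2\pi j/N)$. Averaging over these points is exact for trigonometric polynomials of degree less than $N$. Hence $\cos\Theta$ and all the variables $\cos\Theta_\phi$ have the same first $k$ moments.

Take $X=\cos\Theta_0$ and $Y=\cos\Theta_{\pi/N}$. Their values are of the form $\cos(\pi j/N)$, with $j$ even and odd respectively. By the mean value theorem, the distance from $X$ to the support of $Y$ is at least $(\pi/N)(|\sin\Theta_0|-\pi/N)$. Also
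\[
\E|\sin\Theta_0|\ge\E\sin^2\Theta_0=\E\sin^2\Theta=\frac{r+1}{r+2}.
\]
Choosing $r=2\lceil\sqrt k\,\rceil$ and $N=k+r+1$ gives the first claim.

For the second claim, let $r=2$ and let $N\in\{k+3,k+4\}$ be even. Then $X=\cos\Theta$ has the semicircle density, with $M=2/\pi$, while $Y=\cos\Theta_{\pi/2}$ has an atom of mass $4/N$ at zero. So $\sup|F_X-F_Y|\ge2/N=\pi M/N$.

(iii) The generating functions of $L_0$ and $L_1$ are proportional to $(1+z)^{k+1}\pm(1-z)^{k+1}$. Their zeros are purely imaginary. Apart from one factor $z$ for $L_1$, they are therefore products of factors $(z^2+a)/(1+a)$ with $a>0$. Thus $L_0$ and $L_1-1$ are sums of independent $\{0,2\}$-valued variables. Take $X=L_0$ and $Y=L_1$, which have opposite parities.

(iv) Let $X_1$ be a symmetric random sign with probability $1-p$, and $L_0/2$ with probability $p$. Define $Y_1$ in the same way from $L_1/2$. The moment conditions hold when $p>0$ is small. The sum $X$ is an integer, whereas $Y$ lies in $\frac12+\mathbb Z$ with probability $(1-(1-2p)^n)/2$. Hence $W(X,Y)\ge(1-(1-2p)^n)/4$.
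\qed

\medskip
Parts (i) and (ii) show that the bounds in Theorem \ref{main}(a) and (b) have the right order for every $n$, and that the constant $\pi$ in (a) and (c) cannot be lowered. Part (iii) shows that no fixed number of moments of the \emph{sum} can improve the order $K$ of the Berry--Esseen bound uniformly in $n$. The moments must be used term by term. Part (iv) shows that uniformity in $n$ fails when boundedness is weakened to sub-Gaussian tails.

\section{Summary}

For independent terms that lie in intervals of length $2K$, the first $k$ moments of the terms determine the law of the sum to within $(\pi+o(1))K/k$ in Wasserstein distance. In the worst case, a sum of any number of terms is asymptotically no more uncertain than one term. As a result, small deviation probabilities can be resolved well below the size of a single term, with a number of moments that does not depend on $n$.

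Our constants are sharp only as $k\to\infty$, and we do not improve the numerical Berry--Esseen constant for small $k$. Two questions remain open here: the exact value of $\sup W(X,Y)$ for each fixed $k$, and the optimal dependence on $d$ in Theorem \ref{vec}.

\end{document}
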